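\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times,natbib}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\GL}{GL}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Arithmetic Obstruction To Exact Tests For Fixed-Design Linear Models With Exchangeable Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cyclic permutation test (CPT) of Lei and Bickel is a non-randomized test of a linear hypothesis whose Type I error equals $\alpha$ for all exchangeable errors with a density. It needs about $1/\alpha$ observations per covariate. We ask whether this cost belongs to the method or to the problem, and find that the answer depends on the prime factors of $1/\alpha$. For every design matrix and every prime $q$, some non-randomized test has an exact level with denominator divisible by $q$ if and only if a CPT with $q$ distinct statistics exists for some ordering of the rows. Hence, for a single coefficient and almost every design, the level $1/q$ is attainable if and only if $n\ge qp$, and the level $0.05$ is unattainable when $n<5p$. We also bound the prime powers in the denominator in terms of Minkowski's bound for finite groups of rational matrices. For almost all designs, a bounded ratio $n/p$ leaves only finitely many levels, and the level $10^{-j}$ costs between $3.2j$ and $7j$ observations per covariate as $p\to\infty$. The lower bounds cover all measurable tests, with no invariance or group structure assumed. They are proved by constructing a null distribution whose weights are integers modulo a prime power.
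\end{abstract}

\section{Introduction}

We study the fixed-design linear model and sub-hypothesis
\[
y=\beta_0\one+X\beta+\eps,\qquad H_0:\beta_1=\dots=\beta_r=0,
\]
where $X\in\R^{n\times p}$. Any linear hypothesis on $\beta$ takes this form after a change of basis. Let $Z$ consist of the last $d=p-r$ columns of $X$, so that the null model is $y=\beta_0\one+Z\gamma+\eps$. When one coefficient is tested, $d+1=p$. We use the following class of errors.
\begin{enumerate}[{A}1]
\item The errors $\eps_1,\dots,\eps_n$ are independent and have a common Lebesgue density.
\end{enumerate}
Call a level $\alpha\in(0,1)$ \emph{attainable} for $Z$ if there is a Borel function $\phi:\R^n\to\{0,1\}$, which may depend on the design in any way, such that
\begin{equation}\label{eq:exact}
\E\,\phi(\beta_0\one+Z\gamma+\eps)=\alpha\quad\text{for all }\beta_0,\ \gamma\text{ and all }\eps\text{ satisfying A1.}
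\end{equation}
In classical terms, $\{\phi=1\}$ is a similar region. In this article ``exact'' always refers to the equality \eqref{eq:exact}, and a test whose Type I error is at most $\alpha$ is called valid. An impossibility result under A1 also holds for the larger class of exchangeable errors with a density.

The finite-sample tests available for this problem can be summarized as follows.
\begin{itemize}
\item The CPT \citep{LB} is non-randomized and valid for exchangeable errors, and it is exact when its $1/\alpha$ statistics are not tied. It requires $n/p$ to be about $1/\alpha$.
\item The residual permutation test \citep{WWW} is valid for $p<n/2$, but it is conservative.
\item The permutation-augmented test of \cite{Guan} has Type I error at most $2\alpha$. \cite{LZZ} show that the factor $2$ is sharp for its group version, and extend the CPT to general permutation groups.
\item Other tests permute within strata \citep{DT}, permute blocks \citep{Pouliot}, or transform clusters separately \citep{SBC}.
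\end{itemize}
These constructions do not say what an exact test must cost. The closest negative result we know is that of \cite{DZ}, who determine which null hypotheses admit a group randomization test. But a function satisfying \eqref{eq:exact} is not required to come from a group, to use linear statistics, or to be invariant under $y\mapsto y+Z\gamma$. For arbitrary tests, the classical theory \citep{Scheffe,LS} gives the restriction that $n!\,\alpha$ is an integer, which holds for $\alpha=0.05$ once $n\ge5$. We know of no earlier restriction that links the level of an arbitrary exact test to the ratio $n/p$.

In this article we determine, for every design, which primes can divide the denominator of an attainable level. They are precisely the primes $q$ for which the linear system of Lei and Bickel with $q$ statistics has a non-degenerate solution after reordering the rows (Theorem \ref{thm:prime}). When $1/\alpha$ is prime, the CPT is therefore available whenever any non-randomized exact test is. We then bound the power to which each prime can occur (Theorems \ref{thm:mink} and \ref{thm:depth}), and deduce that for almost all designs $n/p$ must diverge as $\alpha\to0$. The dependence on $\alpha$ is far from monotone. A Bonferroni level of $0.05/100$ is attainable for every design with $n\ge23p$, whereas $0.05/101$ is unattainable for almost every design with $n<101p$.

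\section{Attainable Levels}

\subsection{Main idea}

Let $G$ be the group of $n\times n$ permutation matrices. We start from the completeness of the order statistics: a bounded Borel function has mean $\alpha$ under every law in A1 only if its average over $G$ equals $\alpha$ almost everywhere \citep[Theorem 5.8.1]{LR}. Applying this for each $\gamma$ and using Fubini's theorem, we see that \eqref{eq:exact} implies
\begin{equation}\label{eq:orbit}
\sum_{g\in G}\phi(gu+Z\gamma)=n!\,\alpha\qquad\text{for almost every }(u,\gamma)\in\R^{n+d}.
\end{equation}
In particular $n!\,\alpha$ is an integer. By the denominator of $\alpha$ we mean its denominator in lowest terms.

Suppose we could place integer weights of total mass one on finitely many points $(u,\gamma)$ satisfying \eqref{eq:orbit}, so that the induced weights of $gu+Z\gamma$ were the same for all $g$. Summing \eqref{eq:orbit} against these weights would show that $n!\,\alpha$ is a multiple of $n!$, which is absurd. A unit mass at the origin has the required symmetry, but the origin may belong to the exceptional null set. The whole difficulty is to avoid that set. We do so by using non-degenerate Gaussian vectors as points, and by working with one prime at a time.

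Fix a prime $q\le n$, let $q^e$ be the largest power of $q$ dividing $n!$, and put $\Lambda=\mathbb{Z}/q^e\mathbb{Z}$. Let $T$ be the real vector space of finite linear combinations of independent standard normal variables $\xi_1,\xi_2,\dots$. For a finite-dimensional real vector space $V$, a \emph{charge} on $V$ is a finitely supported function
\[
\mu:\Hom(V,T)\to\Lambda,
\]
where $\Hom$ denotes linear maps. The elements of its support are its \emph{atoms}, and the sum of its values is its \emph{mass}. It is \emph{regular} if all its atoms are injective. We identify a linear map $x:\R^m\to T$ with the Gaussian vector of its values on the canonical basis. This vector has a density if and only if $x$ is injective.

For an injective linear map $\sigma:U\to V$, let $\sigma^*\mu$ be the image of $\mu$ under $x\mapsto x\circ\sigma$. When $\sigma$ is an inclusion, we call this the \emph{marginal} $\mu|_U$. These operations preserve mass and regularity.

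\subsection{A null distribution modulo a prime power}

The following lemma is the reason for working modulo $q^e$. All proofs are in Appendix \ref{sec:proofs}.

\begin{lemma}\label{lem:glue}
Let $V_1,\dots,V_h$ be subspaces of $V$, and let $\mu_i$ be a regular charge on $V_i$. If $\mu_i$ and $\mu_j$ have the same marginal on $V_i\cap V_j$ for all $i,j$, then there is a regular charge $\mu$ on $V$ with $\mu|_{V_i}=\mu_i$ for all $i$.
\end{lemma}

The lemma is false for real or integer weights. For example, the laws of $x_1$, $x_2$ and $x_1+x_2$ cannot be prescribed freely, because their means must add up.

We next describe the subspaces to which it will be applied. For $J\subset G$, put
\[
V_J=\{\eta\in\R^n: Z^Tg\eta=Z^T\eta\text{ for all }g\in J\}.
\]
We call the spaces $V_J$, together with $\{0\}$, the \emph{flats}. There are finitely many of them, they are closed under intersection, and they include $V_\emptyset=\R^n$. A permutation $g$ is \emph{admissible} for a flat $V$ if $Z^Tg\eta=Z^T\eta$ for all $\eta\in V$. In that case $gV$ is a flat, since $gV_J=V_{(J\cup\{I\})g^{-1}}$, and we call $g|_V:V\to gV$ a \emph{symmetry}. Symmetries are closed under composition, inversion and restriction to smaller flats. Those from $V$ to itself form a finite group $\Aut(V)$ of linear maps of $V$.

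A \emph{coherent family} assigns a regular charge $\mu_V$ to each flat $V$ in such a way that
\begin{equation}\label{eq:coherent}
\mu_V|_U=\mu_U\ \text{ for flats }U\subset V,\qquad \sigma^*\mu_{\sigma V}=\mu_V\ \text{ for symmetries }\sigma\text{ defined on }V.
\end{equation}
Its members all have the same mass. The charge $\mu_{\R^n}$ need not be exchangeable, but the next result shows that it can serve as a null distribution for every exact test.

\begin{proposition}\label{prop:certificate}
Let $D$ be an integer, and suppose there is a coherent family of mass $D$ modulo $q^e$. Then, for every attainable $\alpha$, the denominator of $D\alpha$ is not divisible by $q$.
\end{proposition}

\subsection{The primes that divide the denominator}

Let $t=\lfloor n/q\rfloor$, and let $\Pi\in G$ shift the first $qt$ coordinates cyclically to the left by $t$ places while fixing the others. The CPT with $q$ statistics ranks $S_0$ among $S_j=y^T\eta_j$ $(j=0,\dots,q-1)$. \cite{LB} impose two conditions on the coefficient vectors:
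\begin{enumerate}[{C}1]
\item $Z^T\eta_j$ does not depend on $j$;
\item $\eta_j=\Pi^j\eta_0$ for every $j$.
\end{enumerate}
We say that $Z$ \emph{supports a CPT of order $q$} if, after some reordering of its rows, C1 and C2 have a solution with $\eta_0\ne\eta_1$.

\begin{theorem}\label{thm:prime}
For every matrix $Z$ and every prime $q$, the following are equivalent:
\begin{enumerate}[(a)]
\item $Z$ supports a CPT of order $q$;
\item the level $1/q$ is attainable;
\item some attainable level has denominator divisible by $q$.
\end{enumerate}
\end{theorem}

The implication from (a) to (b) is due to Lei and Bickel. For the converse we show that, when (a) fails, every group $\Aut(V)$ has order prime to $q$. We can then average over these groups in $\Lambda$ and obtain a coherent family of mass one.

Call a matrix \emph{generic} if its entries are algebraically independent over $\Q$. Lebesgue-almost every matrix is generic.

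\begin{corollary}\label{cor:threshold}
Let $q$ be prime. If $n\ge q(d+1)$, then $1/q$ is attainable for every $Z$. If $n<q(d+1)$ and $Z$ is generic, then no attainable level has denominator divisible by $q$.
\end{corollary}

\begin{remark}
Theorem 1 of \cite{LB} gives a non-zero solution of C1 and C2 when $n>(q-1)d$. For generic $Z$ with $n<q(d+1)$, every solution is fixed by $\Pi$, so the statistics are tied and the resulting test is valid but never rejects. Corollary \ref{cor:threshold} shows that no other non-randomized test is exact at level $1/q$ in this range.
\end{remark}

\subsection{The powers of each prime}

Theorem \ref{thm:prime} does not distinguish $0.1$ from $10^{-8}$. To do so, we measure the total amount of symmetry that the design allows. For a flat $V$, let $A(V)$ be the additive group of linear maps $V\to\R^n$ generated by
\[
(g-I)|_V,\qquad g\text{ admissible for }V.
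\]
It is a free abelian group of finite rank. For flats $U\subset V$, let $\kappa(V,U)$ be the rank of the kernel of the restriction map $A(V)\to A(U)$. Define the \emph{depth} of the design by
\begin{equation}\label{eq:depth}
K(Z)=\max\ \sum_{i=1}^h\kappa(V_{i-1},V_i),
\end{equation}
where the maximum is over chains of flats $\R^n=V_0\supset V_1\supset\dots\supset V_h=\{0\}$. Finally, put
\[
M_k=2^{\lfloor k/2\rfloor}\prod_{q\text{ prime}}q^{\,m_q(k)},\qquad m_q(k)=\sum_{j\ge0}\left\lfloor\frac{k}{q^j(q-1)}\right\rfloor .
\]
The product over primes is the least common multiple of the orders of the finite subgroups of $\GL_k(\Q)$; see \cite{Mink} and \citet[Section 1]{Serre}. Note that $M_k$ divides $M_{k+1}$.

\begin{theorem}\label{thm:mink}
For every $Z$, the denominator of every attainable level divides $M_{K(Z)}$.
\end{theorem}

Minkowski's theorem bounds each group $\Aut(V)$ separately. This is not enough, because averaging over these groups in turn would multiply their orders along a chain of flats. Our proof borrows his reduction modulo an auxiliary prime $\ell$, and uses a Markov chain on quotients of $\F_\ell^{K(Z)}$ to treat all the flats at once.

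\begin{theorem}\label{thm:depth}
If $Z$ is generic, then $n\ge k(d+1-k)$ for every integer $k$ with $0\le k\le K(Z)$.
\end{theorem}

Thus $K(Z)\le n/d+o(1)$ for generic designs when $d\to\infty$ and $n/d$ stays bounded.

\section{The Cost of Conventional Levels}

Let $n_\alpha(d)$ be the least $n$ such that a rational level $\alpha$ is attainable for some generic $n\times d$ matrix. The number of observations needed per covariate is
\[
\rho(\alpha)=\liminf_{d\to\infty}\frac{n_\alpha(d)}{d+1}.
\]
Let $q_\alpha$ be the largest prime factor of the denominator of $\alpha$, and let $s_\alpha$ be the sum of its prime factors, counted with multiplicity. Let $k_\alpha$ be the least $k$ for which $M_k\alpha$ is an integer.

\begin{corollary}\label{cor:cost}
\begin{enumerate}[(a)]
\item For every rational $\alpha\in(0,1)$, we have $\max(q_\alpha,k_\alpha)\le\rho(\alpha)\le s_\alpha$. In particular, $\rho(1/q)=q$ for prime $q$, and $3.2j\le\rho(10^{-j})\le7j$ for $j\ge1$.
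\item For every integer $C\ge1$, there is a finite set that contains all levels attainable for generic designs with $n\le C(d+1)$, whatever the values of $n$ and $d$.
\end{enumerate}
\end{corollary}

The upper bound comes from running separate CPTs on disjoint blocks of observations, in the spirit of \cite{SBC}. It is elementary and not optimized, and we include it only to show how close the lower bounds are. Table \ref{tab:cost} lists some values.

\begin{table}[h]
\centering
\begin{tabular}{lcccccccc}
\hline
$\alpha$ & $0.1$ & $1/19$ & $0.05$ & $0.01$ & $0.001$ & $0.05/100$ & $0.05/101$ & $5\times10^{-8}$\\
\hline
Lower bound & 5 & 19 & 5 & 8 & 12 & 12 & 101 & 24\\
Upper bound & 7 & 19 & 9 & 14 & 21 & 23 & 110 & 51\\
\hline
\end{tabular}
\caption{Bounds on $\rho(\alpha)$ from Corollary \ref{cor:cost}. The lower bounds apply to all non-randomized exact tests.}\label{tab:cost}
\end{table}

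\section{Discussion}

\subsection{Confidence regions and coin tosses}

A non-randomized confidence region for $(\beta_1,\dots,\beta_r)$ with coverage exactly $1-\alpha$ gives a test satisfying \eqref{eq:exact}. So for generic $Z$ with $n<5p$, no such interval for $\beta_1$ has coverage exactly $95\%$ under A1, however long it is. Conservative procedures are not affected.

The proof of Proposition \ref{prop:certificate} uses only that $\phi$ is bounded and integer-valued. If a test may also toss $b$ fair coins, the proof applies to $2^b$ times its conditional rejection probability. The obstructions at odd primes, including the one just stated, therefore survive any fixed number of fair coin tosses.

\subsection{Connection to the theory of similar regions}

Randomization can be eliminated for finitely many atomless laws \citep{DWW}, and measurable non-randomized similar tests exist even in the Behrens--Fisher problem \citep{LRS}. One might expect a sufficiently irregular rejection region to do the same here. Our results rule this out, and they do so without any requirement on power.

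Equation \eqref{eq:orbit} says that a sum of functions, each invariant under its own subspace of translations, is constant. \cite{Austin} studied equations of this type on compact abelian groups by means of measurable cohomology. On a vector space we can use instead that division by $q$ is possible and unique. This makes the group algebra over $\F_q$ perfect, and the first step in the proof of Lemma \ref{lem:glue} is a standard device for such rings; compare \citet[Section 3]{BS}.

\subsection{The constant at composite levels}

We have determined $\rho(\alpha)$ exactly only when the denominator of $\alpha$ is prime. In particular, we do not determine $\rho(0.05)$. Our argument treats each prime separately and never uses the inequalities $0\le\phi\le1$. We expect that these inequalities are needed to decide whether the costs of different primes add up.

\appendix
\section{Technical Proofs}\label{sec:proofs}

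\begin{proof}[Proof of Lemma \ref{lem:glue}]
The charges on $V$ form a commutative ring under convolution, with $\delta_x\delta_{x'}=\delta_{x+x'}$ for point masses. Taking the marginal on a subspace $U$ is a surjective ring homomorphism. Its kernel $\mathcal I(U)$ is generated by the elements $\delta_z-\delta_0$ with $z|_U=0$. A linear map vanishing on $U\cap U'$ is the sum of a map vanishing on $U$ and a map vanishing on $U'$. Hence
\begin{equation}\label{eq:ideals}
\mathcal I(U\cap U')=\mathcal I(U)+\mathcal I(U').
\end{equation}
In the first two steps we drop regularity from both the hypothesis and the conclusion.

\emph{Step 1: $e=1$.} Here $(\sum c_x\delta_x)^q=\sum c_x\delta_{qx}$. So the $q$th power map is a ring automorphism, and both it and its inverse preserve every $\mathcal I(U)$.

We use induction on $h$, the case $h=1$ being surjectivity. Choose $\nu$ with the required marginals on $V_1,\dots,V_{h-1}$, and $\nu'$ with the required marginal on $V_h$. By compatibility and \eqref{eq:ideals}, the difference $\Delta=\nu-\nu'$ belongs to $\mathcal I(V_i)+\mathcal I(V_h)$ for each $i<h$. If $q^j\ge h$, then
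\[
\Delta^{q^j}\in\prod_{i<h}\{\mathcal I(V_i)+\mathcal I(V_h)\}\subset\Big\{\bigcap_{i<h}\mathcal I(V_i)\Big\}+\mathcal I(V_h).
\]
Taking $q^j$th roots gives $\Delta=\Delta_1+\Delta_2$ with $\Delta_1\in\bigcap_{i<h}\mathcal I(V_i)$ and $\Delta_2\in\mathcal I(V_h)$. Then $\mu=\nu-\Delta_1=\nu'+\Delta_2$ has all $h$ marginals.

\emph{Step 2: general $e$.} Solve the problem modulo $q$, and lift the solution to a charge $\nu$ modulo $q^e$. Then $\mu_i-\nu|_{V_i}=q\mu_i'$, where the $\mu_i'$ are defined and compatible modulo $q^{e-1}$. By induction on $e$ they are the marginals of some $\nu'$. Take $\mu=\nu+q\nu'$.

\emph{Step 3: regularity.} Suppose $\mu$ has the required marginals but is not regular. Among the kernels of its atoms, choose one of largest dimension and call it $N\neq\{0\}$. Let $\mu_N$ be the part of $\mu$ carried by maps that vanish on $N$. All its atoms have kernel exactly $N$. If $N\subset V_i$, then $\mu_N|_{V_i}$ is the part of $\mu_i$ carried by maps that vanish on $N$. This is zero, because $\mu_i$ is regular.

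Let $P=\{i:N\not\subset V_i\}$. For $i\in P$, choose $z_i\in\Hom(V,T)$ with kernel $V_i$. Build the different $z_i$ from disjoint sets of variables $\xi_j$, none of which occurs in an atom of $\mu$. Put
\[
\mu'=\mu-\mu_N\prod_{i\in P}(\delta_0-\delta_{z_i}).
\]
For every $i$, some factor of the subtracted term has zero marginal on $V_i$. So $\mu'$ has the required marginals. On expanding the product, $\mu_N$ cancels. Each new atom has the form $x+\sum_{i\in S}z_i$ with $\ker x=N$ and $\emptyset\ne S\subset P$. Its kernel is $N\cap\bigcap_{i\in S}V_i$, a proper subspace of $N$. We have thus removed one kernel of largest dimension and introduced only kernels of smaller dimension. After finitely many repetitions the charge is regular.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:certificate}]
Write $\mu=\mu_{\R^n}$. For $g\in G$, define the injection
\[
j_g:\R^n\to\R^{n+d},\qquad j_g(\eta)=(g^T\eta,\ Z^T\eta).
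\]
Let $L_g$ be its image, and let $\nu_g$ be the regular charge on $L_g$ with $j_g^*\nu_g=\mu$.

We check that these charges are compatible. The equality $j_g(\eta)=j_h(\eta')$ means that $\eta'=hg^T\eta$ and $Z^T\eta'=Z^T\eta$. Therefore $L_g\cap L_h=j_g(V)$ for the flat $V=V_{\{hg^T\}}$, and $j_g=j_h\circ\sigma$ on $V$, where $\sigma=hg^T|_V$ is a symmetry. The pullbacks of $\nu_g$ and $\nu_h$ by $j_g|_V$ are $\mu_V$ and $\sigma^*\mu_{\sigma V}$, which agree by \eqref{eq:coherent}. Lemma \ref{lem:glue} now gives a regular charge $\nu$ on $\R^{n+d}$ with $j_g^*\nu=\mu$ for all $g$.

Each atom $x$ of $\nu$ is a Gaussian vector $(u_x,\gamma_x)$ with a density, and $x\circ j_g$ is the vector $gu_x+Z\gamma_x$. There are finitely many atoms, so we can fix a realization of $\xi_1,\xi_2,\dots$ at which all of them satisfy \eqref{eq:orbit}. At this realization, the following holds in $\Lambda$:
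\[
D\cdot n!\,\alpha=\sum_{g\in G}\sum_x\nu(x)\,\phi(x\circ j_g)=n!\sum_{x'}\mu(x')\,\phi(x')=0 .
\]
So the integer $n!\,D\alpha$ is divisible by $q^e$, which is the full power of $q$ in $n!$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prime}]
Assume (a). Since $q$ is prime, the $\eta_j$ are distinct, so the $S_j$ are almost surely distinct under A1. By C1 and C2, under $H_0$ we have $S_j=c+\eps^T\Pi^j\eta_0$ with $c$ independent of $j$. Their joint law is invariant under cyclic shifts. Hence the rank of $S_0$ is uniform on $q$ values, and rejecting when $S_0$ is largest proves (b). Clearly (b) implies (c).

Now assume that (a) fails. We must show that (c) fails, and may assume $q\le n$ because $n!\,\alpha$ is an integer.

We claim that $q$ does not divide $|\Aut(V)|$ for any flat $V$. Otherwise Cauchy's theorem gives an element $g|_V\in\Aut(V)$ of order $q$. Choose $\eta\in V$ with $g\eta\ne\eta$, and put
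\[
\eta_j=g^j\eta-\frac1q\sum_{i=0}^{q-1}g^i\eta\qquad(j=0,\dots,q-1).
\]
Then $Z^T\eta_j=0$, $\eta_0\ne\eta_1$, $\sum_j\eta_j=0$, and $g\eta_j=\eta_{j+1}$ with indices modulo $q$. The last identity shows that the multiset of rows of the $n\times q$ matrix $(\eta_0,\dots,\eta_{q-1})$ is invariant under a cyclic shift of the entries of each row. As $q$ is prime, the non-constant rows split into groups, each consisting of the $q$ shifts of a single row. The constant rows are zero, and they too can be put into groups of $q$, with fewer than $q$ left over. This gives $t$ groups in all. Place the $j$th left shift of a chosen row of group $i$ at position $i+tj$, and place the left-over rows last. With the rows of $Z$ reordered in the same way, C1 and C2 hold. This contradicts the failure of (a) and proves the claim.

We construct a coherent family of mass one by induction on dimension, starting from $\mu_{\{0\}}=\delta_0$. From each class of flats of the next dimension that are related by symmetries, choose one flat $V$. The charges on the flats $U\subsetneq V$ are compatible, so by Lemma \ref{lem:glue} they are the marginals of a regular charge $\nu$ on $V$. By the claim we may define
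\[
\mu_V=|\Aut(V)|^{-1}\sum_{\sigma\in\Aut(V)}\sigma^*\nu .
\]
This charge is regular and invariant under $\Aut(V)$. For $U\subsetneq V$ we have $(\sigma^*\nu)|_U=(\sigma|_U)^*\mu_{\sigma U}=\mu_U$, and so $\mu_V|_U=\mu_U$. Transport $\mu_V$ to the other flats of its class by symmetries. By invariance, the result does not depend on the symmetries chosen, and \eqref{eq:coherent} continues to hold. Proposition \ref{prop:certificate} with $D=1$ shows that (c) fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Given C2, condition C1 is the system
\[
Z^T(\Pi^j-I)\eta_0=0\qquad(j=1,\dots,q-1).
\]
It has $(q-1)d$ equations, and it is satisfied on the fixed space of $\Pi$, which has codimension $(q-1)t$. So it has a solution with $\eta_0\ne\eta_1$ if and only if its rank is less than $(q-1)t$. This is automatic when $t\ge d+1$.

Suppose $t\le d$. If the first $t$ columns of $Z$ are the first $t$ canonical vectors, the system forces $\Pi\eta_0=\eta_0$. Hence some minor of order $(q-1)t$ is a non-zero integer polynomial in the entries of $Z$. It does not vanish at a generic matrix, and reordering the rows preserves genericity. Both statements now follow from Theorem \ref{thm:prime}.
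\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mink}]
Fix a prime $q\le n$ and write $K=K(Z)$. Let $a(V)$ be the rank of $A(V)$, and let $k(V)$ be the maximum in \eqref{eq:depth} over chains that start at $V$. For flats $U\subset V$,
\begin{equation}\label{eq:budget}
a(V)\le k(V)\le K,\qquad \kappa(V,U)\le k(V)-k(U).
\end{equation}

\emph{Step 1: reduction modulo $\ell$.} A symmetry $\sigma=g|_V$ induces an isomorphism $A(\sigma V)\to A(V)$ by $\psi\mapsto\psi\circ\sigma$, because $(h-I)g=(hg-I)-(g-I)$. These isomorphisms commute with restriction, so $a$, $\kappa$ and $k$ are invariant under symmetries. The group $\Aut(V)$ acts faithfully on $A(V)$. Indeed, if $\sigma$ fixes the element $\sigma-I$ of $A(V)$, then $(\sigma-I)^2=0$, and $\sigma=I$ because it has finite order.

For a prime $\ell$, put $\bar A(V)=A(V)/\ell A(V)$. For all but finitely many $\ell$, every restriction map keeps its rank modulo $\ell$, and every $\Aut(V)$ acts faithfully on $\bar A(V)$. Fix such an $\ell\ne q$, and put $f(j)=\prod_{i=1}^j(\ell^i-1)$. We will construct a coherent family of mass $f(K)$.

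\emph{Step 2: labels.} A \emph{label} of $V$ is a pair $\theta=(N,\iota)$, where $N$ is a subspace of $\F_\ell^K$ of codimension $k(V)$ and $\iota:\bar A(V)\to\F_\ell^K/N$ is linear and injective. For a label $\theta'=(N',\iota')$ of a flat $U\subset V$, write $\theta\to\theta'$ if
\[
N\subset N'\qquad\text{and}\qquad\iota'(\psi|_U)=\iota(\psi)\bmod N'\quad\text{for all }\psi\in\bar A(V).
\]
This relation is transitive. Symmetries carry labels to labels and preserve the relation. By faithfulness, only the identity of $\Aut(V)$ fixes a label of $V$. It is convenient to adjoin a formal element $\top$ above all flats, with $\bar A(\top)=0$ and $k(\top)=K$. It has a single label $\theta_\top$, and \eqref{eq:budget} remains true.

Fix $\theta$ and $U$. We count the labels $\theta'$ of $U$ with $\theta\to\theta'$. Abbreviate $a=a(V)$, $k=k(V)$, $a'=a(U)$, $k'=k(U)$ and $\kappa=\kappa(V,U)$. Let $Q=\F_\ell^K/N$, and let $W\subset Q$ be the image under $\iota$ of the kernel of $\bar A(V)\to\bar A(U)$.

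The space $N'/N$ must have dimension $k-k'$ and meet $\iota(\bar A(V))$ exactly in $W$. Modulo $W$, we are choosing a subspace of dimension $k-k'-\kappa$ in a space of dimension $k-\kappa$, meeting a given subspace of dimension $a-\kappa$ trivially. Up to a power of $\ell$, the number of choices is
\[
\frac{f(k-a)}{f(k-k'-\kappa)\,f(k'-a+\kappa)} .
\]
All arguments are non-negative, by \eqref{eq:budget} and $a-\kappa\le a'\le k'$. Given $N'$, the map $\iota'$ is prescribed and injective on a subspace of dimension $a-\kappa$. Its number of injective extensions is $\prod_{i=a-\kappa}^{a'-1}(\ell^{k'}-\ell^i)$, which is $f(k'-a+\kappa)/f(k'-a')$ up to a power of $\ell$. Put $b(V)=f\{k(V)-a(V)\}$. The total count is therefore
\begin{equation}\label{eq:count}
c(V,U)=\ell^{\,j}\,\frac{b(V)}{b(U)\,f(k-k'-\kappa)}
\end{equation}
for an integer $j$ that does not depend on $\theta$.

\emph{Step 3: a Markov chain on labels.} Let $P(\theta,\theta')=1/c(V,U)$ if $\theta\to\theta'$, and let it be zero otherwise. For $U\subset U_1\subset V$ we claim that
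\begin{equation}\label{eq:CK}
\sum_{\theta_1\text{ a label of }U_1}P(\theta,\theta_1)P(\theta_1,\theta')=P(\theta,\theta').
\end{equation}
The group $\GL_K(\F_\ell)$ acts on labels and preserves $P$. The left side of \eqref{eq:CK} is thus a probability distribution on $\{\theta':\theta\to\theta'\}$ that is invariant under the stabilizer of $\theta$. It suffices to show that this stabilizer acts transitively on that set.

Fix a basis of $\iota(\bar A(V))$, and a basis $(\psi_i)$ of a complement of the image of $\bar A(V)$ in $\bar A(U)$. Given $\theta'$, append to the first basis a lift to $Q$ of each $\iota'(\psi_i)$, and then a basis of a complement of $W$ in $N'/N$. These $a'+k-k'$ vectors span the preimage of $\iota'(\bar A(U))$, which has that dimension, so they are independent. Extend them to a basis of $Q$. This ordered basis determines $\theta'$. The bases obtained from two choices of $\theta'$ differ by an automorphism of $Q$ that fixes $\iota(\bar A(V))$ pointwise. It lifts to an element of $\GL_K(\F_\ell)$ fixing $\theta$, which proves \eqref{eq:CK}.

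Define $w(\theta,\theta')=P(\theta,\theta')\,b(V)/b(U)$. Then $w$ also satisfies \eqref{eq:CK}. By \eqref{eq:count}, its values lie in $\mathbb{Z}[1/\ell]$, so we may reduce them to $\Lambda$.

\emph{Step 4: the coherent family.} We construct regular charges $\mu_{V,\theta}$, one for each labelled flat, that are carried to each other by symmetries and satisfy
\begin{equation}\label{eq:labelled}
\mu_{V,\theta}|_U=\sum_{\theta'\text{ a label of }U}w(\theta,\theta')\,\mu_{U,\theta'}\qquad(U\subset V).
\end{equation}
For $U=V$ this is trivial. The flat $\{0\}$ has one label, and we give it the charge $\delta_0$. Proceed by induction on dimension, choosing one pair $(V,\theta)$ from each class of pairs related by symmetries. For $U\subsetneq V$, the right sides of \eqref{eq:labelled} are regular charges that have already been defined. They are compatible by the induction hypothesis and \eqref{eq:CK}. Lemma \ref{lem:glue} supplies $\mu_{V,\theta}$. Every other pair in the class is the image of $(V,\theta)$ under exactly one symmetry, which we use to transport the charge. Since $w$ is invariant under symmetries, \eqref{eq:labelled} is preserved.

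Now put $\mu_V=\sum_\theta w(\theta_\top,\theta)\,\mu_{V,\theta}$. Symmetries permute the terms of these sums, and \eqref{eq:CK} and \eqref{eq:labelled} give $\mu_V|_U=\mu_U$. So the family is coherent. Its mass is that of $\mu_{\{0\}}$, namely $b(\top)/b(\{0\})=f(K)$.

\emph{Step 5: the choice of $\ell$.} Let $v_q$ denote the exponent of $q$ in an integer. By Proposition \ref{prop:certificate}, the exponent of $q$ in the denominator of an attainable level is at most $v_q\{f(K)\}$. Dirichlet's theorem lets us take $\ell$ in any reduced residue class.

For odd $q$, take $\ell$ to be a primitive root modulo $q^2$. Then $v_q(\ell^i-1)$ equals $1+v_q(i)$ if $q-1$ divides $i$, and is zero otherwise. Summing over $i\le K$ gives $m_q(K)$, as in \citet[Section 1.3.3]{Serre}. For $q=2$, take $\ell\equiv3\pmod 8$. Then $v_2(\ell^i-1)$ equals $1$ for odd $i$ and $2+v_2(i)$ for even $i$. The sum is $K+\lfloor K/2\rfloor+v_2(K!)=\lfloor K/2\rfloor+m_2(K)$. In both cases $v_q\{f(K)\}=v_q(M_K)$.
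\end{proof}

The proof of Theorem \ref{thm:depth} rests on the following lemma. Its last step differentiates a linear dependence, as in Terracini's lemma on secant varieties.

\begin{lemma}\label{lem:entries}
Let $Z$ be generic. Let $v_1,\dots,v_k\in\R^n$ be linearly independent over $\Q$ and satisfy $Z^Tv_j=0$. Then the $nk$ entries of these vectors span a $\Q$-vector space of dimension at least $k(d+1-k)$.
\end{lemma}

\begin{proof}
We may assume $1\le k\le d$. Let the entries of $\tau\in\R^s$ form a $\Q$-basis of the span, and write $v_j=B_j\tau$ with $B_j\in\Q^{n\times s}$. The $B_j$ are linearly independent over $\Q$, and hence over $\R$. Put $B(c)=\sum_jc_jB_j$, and let $z_1,\dots,z_d$ be the columns of $Z$. For $S\subset\{1,\dots,d\}$, define
\[
U_S=\operatorname{span}_\R\{z_i^TB_j:i\in S,\ j\le k\},\qquad
D_S=\{c\in\R^k:\text{every row of }B(c)\text{ lies in }U_S\}.
\]
Every element of $U_S$ is orthogonal to $\tau$, so $U_S$ contains no non-zero rational vector. Consequently $D_S$ contains none either, and $\dim D_S\le k-1$.

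The spaces $D_S$ increase with $S$. The reduced row echelon basis of $D_S$ has entries in the field $F_S$ generated by the entries of $z_i$ $(i\in S)$. By genericity, any permutation of the columns induces isomorphisms between these fields, so $\dim D_S$ depends only on $|S|$. Suppose that $D_S=D_{S\setminus\{i\}}$ for some $i\in S$. Then this holds for all $i\in S$. The echelon basis of $D_S$ therefore has entries in $\bigcap_{i\in S}F_{S\setminus\{i\}}=\Q$, which forces $D_S=\{0\}$. So deleting an element of $S$ lowers $\dim D_S$ unless it is already zero. It follows that $D_S=\{0\}$ when $|S|=d+1-k$.

Fix such an $S$. We show that the $k|S|$ vectors $z_i^TB_j$ $(i\in S,\ j\le k)$ are linearly independent, which gives $s\ge k|S|$. If they were dependent, they would be dependent over $F_S$. We would then have
\[
\sum_{i\in S}z_i^TB(c^{(i)})=0,\qquad c^{(i)}\in F_S^k\text{ not all zero.}
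\]
By genericity, this is an identity of rational functions. Let $\partial$ be the derivative with respect to the $m$th entry of $z_i$. Applying it shows that the $m$th row of $B(c^{(i)})$ equals $-\sum_{i'\in S}z_{i'}^TB(\partial c^{(i')})$, which lies in $U_S$. Thus $c^{(i)}\in D_S=\{0\}$ for every $i\in S$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
Take a chain that attains \eqref{eq:depth}, and write $k=\sum_ik_i$ with $0\le k_i\le\kappa(V_{i-1},V_i)$. Let $R_i$ be the space of vectors in $\Q^n$ orthogonal to $V_i$, so that $\{0\}=R_0\subset\dots\subset R_h=\Q^n$.

Fix $i$. By the definition of $\kappa$, there are integer matrices $\Psi_1,\dots,\Psi_{k_i}$ that vanish on $V_i$, whose restrictions to $V_{i-1}$ are linearly independent over $\Q$, and which satisfy $Z^T\Psi_j=0$ on $V_{i-1}$. The space $V_{i-1}$ is not a countable union of proper subspaces. So there is $\eta\in V_{i-1}$ for which the vectors $v_j=\Psi_j\eta$ are linearly independent over $\Q$.

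The rows of each $\Psi_j$ belong to $R_i$. Hence the entries of the $v_j$ lie in the image of $R_i$ under $u\mapsto u^T\eta$, a map that vanishes on $R_{i-1}$. By Lemma \ref{lem:entries},
\[
\dim R_i-\dim R_{i-1}\ge k_i(d+1-k_i)\ge k_i(d+1-k).
\]
Summing over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cost}]
(a) Suppose $\alpha$ is attainable for a generic $Z$. Corollary \ref{cor:threshold} gives $n\ge q_\alpha(d+1)$. Theorem \ref{thm:mink} gives $K(Z)\ge k_\alpha$, and then Theorem \ref{thm:depth} gives $n\ge k_\alpha(d+1-k_\alpha)$. This proves the lower bound.

For the upper bound, write $\alpha=a/(q_1\cdots q_h)$ with the $q_i$ prime. Let $Z$ be arbitrary with $n\ge s_\alpha(d+1)$, and choose disjoint blocks of $q_i(d+1)$ observations. By the proof of Corollary \ref{cor:threshold}, block $i$ supports a CPT of order $q_i$. Under $H_0$ and A1, the resulting ranks are independent and uniform. Rejecting on any $a$ of their $q_1\cdots q_h$ joint values gives an exact test.

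For $\alpha=10^{-j}$ we have $s_\alpha=7j$, and $j\le m_5(k_\alpha)\le5k_\alpha/16$.

(b) If $d+1\le4C$, then $n\le4C^2$ and the denominator divides $(4C^2)!$. If $d+1>4C$, then $2C(d+1-2C)>C(d+1)\ge n$. So $K(Z)<2C$ by Theorem \ref{thm:depth}, and the denominator divides $M_{2C}$.
\end{proof}

\end{document}
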